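# The Balance Space Approach with Many Convex Criteria – How Many Criteria Decide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Apportioned balance numbers describe which deviations from the individual optima of a multicriteria problem can be attained together. We ask how many criteria are needed to determine them. Consider a convex problem with $m$ criteria whose balance set lies in the unit cube and can be represented by $N$ solutions with additive error $\varepsilon\le 1/3$. Our main result is that bounds on the deviations which can be met for every $k$ criteria can be met for all criteria, up to an error of $20\,\varepsilon N^{1/k}\ln(1/\varepsilon)$. This holds for any number of criteria and variables. The exponent $1/k$ is optimal for every $k$, and the logarithm cannot be omitted from a bound valid for all $k$.

As a consequence, given a solver for the scalar problems and any fixed $\gamma>0$, a representation with error $O(\varepsilon N^{\gamma}\ln^2(1/\varepsilon)\ln m)$ can be computed in time polynomial in $m$, $N$ and $1/\varepsilon$. Some power of $N$ in the error is unavoidable for methods that use polynomially many convex scalarizations. We also obtain a universal list of scalar problems and an interactive procedure.

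## 1 Introduction

In [7] Ehrgott studied apportioned balance numbers, by which a decision maker prescribes proportions among the deviations from optimality in Galperin's balance space [12]. He called the balance set exhaustive if every choice of proportions leads to a balance point. For more than two criteria this is a very strong property. A balance set can be far smaller than the set of all proportions, and then a search through all proportions, whose cost is exponential in the number of criteria, is mostly wasted. In this paper we show that for convex problems a small balance set is determined, up to a small error, by proportions for a few criteria at a time.

The present section contains the definitions and a review of related results. The main inequality is proved in Section 2. Section 3 applies it to the retrieval of the balance set. In Section 4 we use exhaustive balance sets to prove lower bounds. An interactive procedure follows in Section 5, and open questions in Section 6.

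Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f_1,\dots,f_m$, $m\ge2$, be continuous convex functions on $X$. We study the problem

$$\min_{x\in X}\ (f_1(x),\dots,f_m(x)).\tag{1}$$

The individual minima $c_i^0=\min_X f_i$ are assumed to be known, and $d(x)=f(x)-c^0$ is the vector of deviations. Inequalities and minima of vectors are componentwise. For a vector $a$ and a number $t$, the vector $a+t$ has components $a_i+t$. The restriction of $a$ to an index set $I$ is $a_I$.

The elements of the closed convex set

$$A=d(X)+\mathbb R^m_+$$

are called *attainable*. The minimal elements of $A$ form the *balance set* $\Upsilon$, which is the Pareto front translated by $-c^0$ [8]. We have $A=\Upsilon+\mathbb R^m_+$. Throughout the paper the units are chosen so that $\Upsilon\subset[0,1]^m$. A bound of $1$ on a deviation is therefore no restriction.

For a vector $\lambda$ of positive proportions the *apportioned balance number* is [7, Theorem 2]

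$$\eta_0(\lambda)=\min_{x\in X}\max_{1\le i\le m}\frac{d_i(x)}{\lambda_i}.\tag{2}$$

The *balance number* is $\eta_0=\eta_0(1,\dots,1)$. A positive vector $a$ is attainable if and only if $\eta_0(a)\le1$.

**Definition 1** *A set $S$ $\delta$-covers a set $T$ if for every $y\in T$ there is an $s\in S$ with $s\le y+\delta$. A $\delta$-representation is a finite subset of $A$ which $\delta$-covers $A$. The smallest size of an $\varepsilon$-representation is denoted by $N(\varepsilon)$.*

These are the usual approximate Pareto sets with additive error.

**Definition 2** *Let $k\ge1$ be an integer. A vector $a$ is $k$-attainable if for every set $I$ of at most $k$ criteria there is a $y\in A$ with $y_I\le a_I$.*

By Helly's theorem, $(n+1)$-attainable vectors are attainable. Ward [20] and Ehrgott and Nickel [9] describe Pareto optimal solutions by subproblems whose number of criteria is bounded in terms of $n$. Such results give no reduction when there are as many variables as criteria. The dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1] has error $k^{-1/2}$ in Euclidean space. There is no analogue for the maximum norm, in which deviations are measured, see [15].

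Small approximate Pareto sets, with relative errors, have been studied in [18], [19] and [6]. The general algorithms there are polynomial for fixed $m$, with an exponent that grows with $m$. Output-sensitive computation of exact Pareto fronts is discussed in [3]. The closest result known to us without such an exponent is due to Eppstein and Löffler [11]. They compute the bounded faces of a polyhedron given by its inequalities, in polynomial time if all these faces have bounded dimension. That hypothesis can be destroyed by an arbitrarily small perturbation.

We replace the dimension by the number $N(\varepsilon)$ for a single value of $\varepsilon$. Theorem 1 bounds the gap between $k$-attainable and attainable vectors in terms of this number. Theorems 2, 3 and 4 give retrieval methods in which $m$ does not occur in the exponent. Theorem 5 shows that a loss of accuracy is the necessary price.

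## 2 A Helly Inequality for Apportioned Balance Numbers

In this section and the next we use the notation

$$h=20\,\varepsilon N^{1/k}\ln(1/\varepsilon),\qquad 0<\varepsilon\le 1/3,\tag{3}$$

where $k$ and $N$ are positive integers.

We call a set *standard* if it is convex and has the form $K+\mathbb R^m_+$ with a nonempty compact set $K\subset[0,1]^m$. The attainable set of (1) is standard, with $K=A\cap[0,1]^m$. Definitions 1 and 2 apply to every standard set, and representations can always be chosen inside $K$. Projection onto a subset of the coordinates preserves both standard sets and $\varepsilon$-representations.

**Theorem 1** *Let $A$ be a standard set with $N(\varepsilon)\le N$, where $0<\varepsilon\le1/3$. If $a$ is $k$-attainable, then $a+h$ is attainable.*

For the proof we fix an $\varepsilon$-representation $Z\subset K$ with $|Z|\le N$. The first lemma is a rough reduction of the number of criteria. It is a familiar greedy argument, compare [17].

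**Lemma 1** *Let $b\ge0$ and $b+2\varepsilon\notin A$. Then there is a set $J$ of at most $1+\varepsilon^{-1}\ln N$ criteria such that no $y\in A$ satisfies $y_J\le b_J$.*

**Proof:**
Let $W\subset Z$ be nonempty. The mean of $W$ belongs to $A$, so one of its components, say the $i$th, exceeds $b_i+2\varepsilon$. If a fraction $p$ of the points $z\in W$ has $z_i>b_i+\varepsilon$, then this component is at most $b_i+\varepsilon+p$. Hence $p>\varepsilon$.

Start with $W=Z$, put such an $i$ into $J$, delete the points with $z_i>b_i+\varepsilon$, and repeat. Since $N(1-\varepsilon)^t<1$ for $t>\varepsilon^{-1}\ln N$, nothing is left after at most $1+\varepsilon^{-1}\ln N$ steps. A point $y\in A$ with $y_J\le b_J$ would be $\varepsilon$-covered by a point of $Z$ that was never deleted. □

The central step uses random proportions. Let $\xi$ have independent components, each exponentially distributed with mean $1$, and define

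$$\Psi(a)=\sup_{t>0}\ t^{k+1}\Pr(a+t\xi\notin A).\tag{4}$$

For $a=0$ the event in (4) is $\eta_0(\xi)>t$. Thus $\Psi$ measures the tail of a random apportioned balance number. We show that each relaxation by $\varepsilon$ reduces $\Psi$ by a definite factor.

Inclusion (6) below adapts a counting idea from commutative algebra. Hanes [13] used it to compare multiplicities of an ideal in terms of its number of generators. Here the points of $Z$ take the place of the generators.

**Lemma 2** *Let $m>k$, let $a$ be $k$-attainable, and put $\theta=N^{-1/k}$. Then*

$$\Psi(a)\le\binom m{k+1}\qquad\text{and}\qquad\Psi(a+\varepsilon)\le(1+\theta)^{-k}\,\Psi(a).\tag{5}$$

**Proof:**
Note that $a\ge0$. If at most $k$ components of $t\xi$ are smaller than $1$, then $a+t\xi\in A$, because the point $y$ in Definition 2 can be taken in $[0,1]^m$. Since $\Pr(t\xi_i<1)\le1/t$, we obtain

$$\Pr(a+t\xi\notin A)\le\binom m{k+1}t^{-(k+1)}.$$

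This is the first inequality.

Now put $u=a+\varepsilon$ and $D=\{b\ge0:u+b\notin A\}$. For $z\in Z$ let $z^+=\max(z-u,0)$. We claim that

$$(1+\theta)D\ \subset\ \{b\ge0:a+b\notin A\}\ \cup\ \bigcup_{z\in Z}(z^++\theta D).\tag{6}$$

Let $b\in(1+\theta)D$ and $a+b\in A$. Some $z\in Z$ satisfies $z\le u+b$, so that $b'=(b-z^+)/\theta\ge0$. We have

$$u+\frac b{1+\theta}=\frac1{1+\theta}\,(u+z^+)+\frac\theta{1+\theta}\,(u+b').$$

The left side is not in $A$, whereas $u+z^+\ge z$ is in $A$. By convexity $u+b'\notin A$. Thus $b'\in D$, which proves (6).

Let $F(t)=\Pr(t\xi\in D)$. The density of $t\xi$ is nonincreasing in each coordinate on $\mathbb R^m_+$. Therefore

$$\Pr(t\xi\in z^++\theta D)\le\Pr(t\xi\in\theta D)=F(t/\theta),$$

and (6) yields

$$F\big(t/(1+\theta)\big)\le\Pr(a+t\xi\notin A)+N\,F(t/\theta).$$

Multiply by $t^{k+1}$ and take the supremum over $t$. As $N\theta^{k+1}=\theta$, the result is

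$$(1+\theta)^{k+1}\Psi(u)\le\Psi(a)+\theta\,\Psi(u).$$

The number $\Psi(u)$ is finite by the first inequality, and $(1+\theta)^{k+1}-\theta\ge(1+\theta)^k$. The second inequality follows. □

**Proof of Theorem 1:**
If $N^{1/k}\ge1/\varepsilon$, then $a+h\ge1$ and there is nothing to prove. So let $\ln N<k\ln(1/\varepsilon)$. Suppose that $a+(j+3)\varepsilon\notin A$ for an integer $j\ge0$. We derive an upper bound on $j$.

Apply Lemma 1 to $b=a+(j+1)\varepsilon$, and replace $A$, $a$ and $b$ by their projections onto $J$. Then $a$ is still $k$-attainable and $b\notin A$. In particular $|J|>k$. Using $\ln x\le x-1$ we also have

$$\frac{|J|}{k+1}\le\frac12+\frac{\ln(1/\varepsilon)}\varepsilon\le\varepsilon^{-2}.$$

By separation there is a vector $w\ge0$ with $\sum w_i=1$ such that $w\cdot y>w\cdot b$ for all $y\in A$. Hence $a+j\varepsilon+(\varepsilon/2)\xi\notin A$ whenever $w\cdot\xi\le2$. By Markov's inequality this event has probability at least $1/2$. Applying Lemma 2 $j$ times, we get

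$$\frac12\Big(\frac\varepsilon2\Big)^{k+1}\le\Psi(a+j\varepsilon)\le(1+\theta)^{-kj}\binom{|J|}{k+1}\le(1+\theta)^{-kj}\,(e\,\varepsilon^{-2})^{k+1}.$$

Take logarithms and divide by $k$. Since $k+1\le2k$, $\ln(1+\theta)\ge\theta\ln2$ and $\varepsilon\le1/3$,

$$j\,\theta\ln2\le\ln(8e^2)+6\ln(1/\varepsilon)\le10\ln(1/\varepsilon).$$

This is false for $j=\lceil15\,\theta^{-1}\ln(1/\varepsilon)\rceil$. For that $j$ the original vector $a+(j+3)\varepsilon$ is therefore attainable, and $(j+3)\varepsilon\le h$. □

**Corollary 1** *Suppose that problem (1) satisfies $N(\varepsilon)\le N$, and let $h$ be given by (3).*

1. *For positive $\lambda$ let $\eta^{(k)}(\lambda)$ be the largest apportioned balance number of a subproblem with at most $k$ criteria. Then*
$$\eta^{(k)}(\lambda)\le\eta_0(\lambda)\le\eta^{(k)}(\lambda)+h/\min_i\lambda_i.$$
2. *For every weakly Pareto optimal $x$ there is a set of at most $k$ criteria which no feasible solution improves simultaneously by more than $h$.*

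**Proof:**
For the first part apply Theorem 1 to $\eta^{(k)}(\lambda)\lambda$. If the second part failed, then $d(x)-h-t$ would be $k$-attainable for some $t>0$. So $d(x)-t$ would be attainable, a contradiction. □

**Remark 1** Let $X$ have diameter at most $1$ in some norm, and suppose it is covered by $N$ balls of radius $\varepsilon$ with centres in $X$. Take finitely many closed convex sets, every $k$ of which meet in $X$, and use the distances to these sets as criteria. Theorem 1 gives a point of $X$ within distance $h$ of all of them. With $k=n+1$, $N\le(3/\varepsilon)^n$ and $\varepsilon\to0$ we recover Helly's theorem.

**Example 1** *Convexity is essential. Let $X$ consist of the $m$ unit vectors and let $f(x)=x$. Then $N(\varepsilon)\le m$ for every $\varepsilon$, and $0$ is $(m-1)$-attainable. But $\eta_0=1$.*

## 3 Retrieval of the Balance Set

If $1/t$ is a positive integer, let $\Gamma(t)=\{t,2t,\dots,1\}^m$. Let $\Gamma_k(t)$ consist of those grid vectors which have at most $k$ components smaller than $1$. Then $|\Gamma_k(t)|\le(m/t)^k$. For any vector $a$ we write $a^I$ for the vector with components $\min(a_i,1)$ for $i\in I$ and $1$ otherwise.

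Our first method uses a list of scalar problems that does not depend on the instance. For $a\in A$ let $\pi(a)$ be the optimal deviation vector of

$$\min\{\|d(x)\|_2:\ x\in X,\ d(x)\le a\}.\tag{7}$$

It is the unique point of least norm in $\{y\in A:y\le a\}$, and it belongs to $\Upsilon$. In the proof we treat the objective as one more criterion, as in the usual link between Helly theorems and optimization [2].

**Theorem 2** *Let $1/t$ be a positive integer. Suppose that $N(\varepsilon)\le N$ and that $h$ in (3) satisfies $mh\le t^3$. Then the points $\pi(a)$, $a\in\Gamma_{k-1}(t)\cap A$, form a $4t$-representation.*

**Proof:**
The function $\nu(b)=\|\pi(b)\|_2/\sqrt m$ is convex on $A$ and has values in $[0,1]$. Its epigraph

$$A^+=\{(y,\|y\|_2/\sqrt m):y\in A\cap[0,1]^m\}+\mathbb R^{m+1}_+$$

is a standard set. It has an $\varepsilon$-representation with at most $N$ points, because $0\le z\le y+\varepsilon$ implies $\|z\|_2\le\|y\|_2+\varepsilon\sqrt m$.

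Given $y\in\Upsilon$, choose $a\in t\mathbb Z^m$ with $y+t\le a\le y+2t$. Among the sets of at most $k-1$ criteria let $I$ maximize $v=\nu(a^I)$. Then $(a,v)$ is $k$-attainable for $A^+$, and Theorem 1 gives $\nu(a+h)\le v+h$. Since $a-t\in A$, convexity implies

$$\nu(a)\le\frac t{t+h}\,\nu(a+h)+\frac h{t+h}\,\nu(a-t)\le v+\frac{2h}t.$$

The point $\pi(a)$ belongs to the convex set in which $\pi(a^I)$ has least norm. Hence

$$\|\pi(a)-\pi(a^I)\|_2^2\le\|\pi(a)\|_2^2-\|\pi(a^I)\|_2^2=m\big(\nu(a)^2-v^2\big)\le\frac{4mh}t\le4t^2.$$

It follows that $\pi(a^I)\le a+2t\le y+4t$, and $a^I\in\Gamma_{k-1}(t)$. □

**Corollary 2** *Let $1/t\ge4$ be an integer, and order $\Gamma(t)$ by the number of components smaller than $1$. For every problem (1), the feasible problems (7) among the first $N\big((t/m)^6\big)$ vectors of this list yield a $4t$-representation.*

**Proof:**
Put $u=m/t\ge8$, $\varepsilon=u^{-6}$, $N=N(\varepsilon)$ and $k=1+\lfloor\log_uN\rfloor$. Then $|\Gamma_{k-1}(t)|\le u^{k-1}\le N$ and $N^{1/k}\le u$. As $120\ln u\le4u^2$ for $u\ge8$,

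$$mh\le120\,m\,u^{-5}\ln u\le m^3u^{-3}=t^3.$$

So Theorem 2 applies. □

Thus one fixed list needs no more scalar problems than an optimal representation has points, after a polynomial change of the accuracy. However, the list does not tell us when to stop, and much accuracy is lost. The next two methods certify their output and lose much less.

**Definition 3** *The retrieval problem with data $(\varepsilon,N,\delta)$ is to return either a $\delta$-representation or the correct statement that $N(\varepsilon)>N$.*

If $N(\varepsilon)$ is unknown, one can try $N=1,2,4,\dots$ in turn.

**Theorem 3** *Let $1/\varepsilon\ge3$ be an integer and let $h$ be given by (3). The retrieval problem with data $(\varepsilon,N,3h)$ can be solved with at most $(m/\varepsilon)^k+N$ problems (2). All but at most $N$ of the vectors $\lambda$ are fixed in advance, and a returned representation has at most $N$ points.*

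**Proof:**
Compute $\eta_0(a)$ for all $a\in\Gamma_k(\varepsilon)$. This determines the set

$$G=\{g\in\Gamma(\varepsilon):g\text{ is }k\text{-attainable}\},$$

since $g\in G$ if and only if $\eta_0(g^I)\le1$ whenever $|I|\le k$. Choose a multiple $\tau$ of $\varepsilon$ with $h+\varepsilon\le\tau\le h+3\varepsilon$. We need two facts.

(a) *If $N(\varepsilon)\le N$, then $g+\tau\in A$ for all $g\in G$, and some set of at most $N$ points of $G$ $\tau$-covers $G$.* Indeed, $g+h\in A$ by Theorem 1. If $Z\subset\Upsilon$ is a smallest $\varepsilon$-representation, some $z\in Z$ therefore satisfies $z\le g+\tau$. Rounding $z$ up to $\Gamma(\varepsilon)$ preserves this inequality and gives a point of $G$.

(b) *Suppose that $S\subset G$ $\sigma$-covers $G$ and that $\eta_0(s+\tau)\le1$ for all $s\in S$. Then the optimal solutions of these $|S|$ problems give a $(\sigma+\tau+\varepsilon)$-representation.* Indeed, each $y\in\Upsilon$ can be rounded up to a point $g\in G$ with $g\le y+\varepsilon$. The solution $x$ belonging to a point $s\le g+\sigma$ has $d(x)\le s+\tau$.

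Now search for a set $S$ as in (a), and compute $\eta_0(s+\tau)$ for $s\in S$. If no such set exists, or one of these numbers exceeds $1$, then $N(\varepsilon)>N$ by (a). Otherwise (b) gives a representation with error $2\tau+\varepsilon\le3h$. □

Theorem 3 counts only the scalar problems. The search for $S$ takes place in a set of exponential size. For exact set systems defined by constraints of bounded size, minimal elements can be listed in output-polynomial time [10]. That does not suffice here, since only the size of an approximate cover of $G$ is bounded. We therefore merge covers of subproblems and thin them out as we go.

**Theorem 4** *For every $\gamma>0$ there are a constant $C$ and a deterministic algorithm with the following property. For every problem (1), every integer $1/\varepsilon\ge3$ and every $N$, it solves the retrieval problem with*

$$\delta=C\,\varepsilon N^\gamma\ln^2(1/\varepsilon)\ln m$$

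*in at most $(mN/\varepsilon)^C$ steps, where solving (2) counts as one step. A returned representation has at most $CN\ln(N/\varepsilon)$ points.*

**Proof:**
Put $k=\lceil3/\gamma\rceil$ and $B=2^{k^24^k}$. Determine $G$ and $\tau$ as in the proof of Theorem 3. Membership in $G$ can then be tested in polynomial time. Let $M=\lceil C_1N\ln(N/\varepsilon)\rceil$, where $C_1$ depends only on $k$ and is so large that

$$N\big(1+k\ln(1/\varepsilon)+2^{kB}\ln M\big)\le M.\tag{8}$$

For a set $I$ of criteria put $G_I=\{g^I:g\in G\}\subset G$. By a *$\sigma$-cover of $G_I$* we mean a subset of $G_I$ which $\sigma$-covers it. Assume for the moment that $N(\varepsilon)\le N$. By fact (a), every $G_I$ then has a $\tau$-cover with at most $N$ points.

**1. Merging.** Let $I$ be partitioned into $p$ blocks. Suppose that for every union $J$ of at most $k$ blocks we have a $\sigma$-cover $S_J$ of $G_J$ with at most $M$ points. For each way of selecting one point $s(J)$ from every $S_J$, form the vector $u$ with

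$$u_i=\max_{J\ni i}s_i(J)\quad(i\in I),\qquad u_i=1\quad(i\notin I).$$

Any $k$ criteria of $I$ lie in a common $J$, on which $u\ge s(J)$. So $u\in G_I$. Given $g\in G_I$, we can select $s(J)\le g^J+\sigma$ for every $J$, and then $u\le g+\sigma$. We have obtained a $\sigma$-cover of $G_I$ with at most $M^{2^p}$ points.

**2. Thinning with doubled error.** Let $T$ be a $\sigma$-cover of $G_I$. For each point $z$ of a smallest $\tau$-cover of $G_I$ there is a point of $T$ below $z+\sigma$. These at most $N$ points $(\sigma+\tau)$-cover $T$. The greedy set covering algorithm [4] therefore finds at most $N(1+\ln|T|)$ points of $T$ which $(\sigma+\tau)$-cover $T$. They form a $(2\sigma+\tau)$-cover of $G_I$.

**3. A first recursion.** Let $|I|\le B^L$. Choose partitions of $I$ at levels $0,\dots,L$, beginning with singletons and ending with the single block $I$. Each block is to be a union of at most $B$ blocks of the preceding level.

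At every level we compute a cover of $G_J$ for each union $J$ of at most $k$ blocks. At level $0$ we list $G_J$, which has at most $\varepsilon^{-k}$ points, and apply step 2 with $\sigma=0$. At the other levels we apply step 1 with $p\le kB$ and then step 2. By (8) all resulting covers have at most $M$ points. Their error at level $\ell$ is $(2^{\ell+1}-1)\tau$. This gives a $2^{L+1}\tau$-cover of $G_I$ with at most $M$ points.

**4. Thinning with additive error.** From now on let $L$ be the least integer with $B^L\ge kM^{k4^k}$, and put $\rho=2^{L+1}\tau$. The choice of $B$ gives

$$\rho\le8M^{1/k}\tau.\tag{9}$$

Let $T\subset G_J$ with $|T|\le M^{4^k}$. We construct at most $M$ points of $G_J$ which $\rho$-cover $T$.

For nonempty $W\subset T$ define the grid vector

$$u(W)=\min\Big(1,\ \rho+\min_{w\in W}w\Big).$$

For each $W$ with $|W|\le k$ and $u(W)\notin G$, choose at most $k$ criteria on which $u(W)$ cannot be attained. Let $I$ be the union of all chosen criteria. Then $|I|\le k|T|^k\le B^L$, so step 3 provides a $\rho$-cover $S$ of $G_I$ with at most $M$ points. (If $I$ is empty, $G_I$ is a single point.)

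Assign each $w\in T$ to a point $s\in S$ with $s\le w^I+\rho$. Let $W$ be the nonempty class assigned to some $s$, so that $s_I\le u(W)_I$. We claim that $u(W)\in G$. Otherwise $u(W)$ cannot be attained on some set of at most $k$ criteria. The minima on these criteria are taken by a subset $W'\subset W$ with $|W'|\le k$, and so $u(W')\notin G$. By construction of $I$, the vector $u(W')$ then cannot be attained on some set of at most $k$ criteria of $I$. This contradicts $s\in G$ and $s_I\le u(W')_I$.

The vectors $u(W)$ of the classes thus lie in $G_J$, and they $\rho$-cover $T$.

**5. The second recursion.** Carry out the recursion of step 3 on all $m$ criteria, with two changes. Each block is now a union of at most two blocks of the preceding level. Above level $0$, step 4 replaces step 2. This is permitted, because merging with $p\le2k$ produces at most $M^{4^k}$ points.

Each level above $0$ adds $\rho$ to the error. We obtain a $\sigma$-cover $S$ of $G$ with $|S|\le M$ and $\sigma=\tau+\rho\lceil\log_2m\rceil$. By facts (a) and (b) it yields a representation with error $\sigma+\tau+\varepsilon$. Since $\ln(N/\varepsilon)\le N\ln(1/\varepsilon)$, inequality (9) bounds this error by

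$$O\big(\varepsilon N^{3/k}\ln^2(1/\varepsilon)\ln m\big).$$

Each recursion has logarithmically many levels and at most $(m+1)^k$ sets $J$ per level. All lists have polynomial size, so the running time is polynomial.

Finally, the assumption $N(\varepsilon)\le N$ was needed only for the sizes of the greedy covers and for the tests $\eta_0(s+\tau)\le1$. The covering properties hold without it. If a greedy cover has more than $M$ points or a test fails, the algorithm stops and reports $N(\varepsilon)>N$. □

For linear problems with rational data, (2) is a linear program, so Theorem 4 gives polynomial time in the ordinary sense. The constant $C$ obtained from the proof is very large.

The theorem is informative when $N$ is bounded by a power of $1/\varepsilon$. For instance, let $D$ and $\beta>0$ be fixed, and suppose that $N(\varepsilon)\le\varepsilon^{-D}$ for one value of $\varepsilon$. Then error $O(\varepsilon^{1-\beta}\ln m)$ is reached in time polynomial in $m$ and $1/\varepsilon$.

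## 4 Exhaustive Balance Sets and Lower Bounds

For $\lambda\ge0$, $\lambda\ne0$, let $\eta_0(\lambda)$ be the least $\eta$ with $\eta\lambda\in A$, if there is one. Following [7], $\Upsilon$ is *exhaustive* if all the resulting vectors $\eta_0(\lambda)\lambda$ belong to $\Upsilon$. The next proposition connects this notion with Definition 2. Its sufficiency part is essentially [7, Theorem 5]. We write $e_j$ for the $j$th unit vector.

**Proposition 1** *If $0\notin A$, then $\Upsilon$ is exhaustive if and only if $0$ is $(m-1)$-attainable.*

**Proof:**
The second condition says that $e_j\in A$ for all $j$. If $\Upsilon$ is exhaustive and $\lambda=e_j+t$ with $t>0$, then $\eta_0(\lambda)\lambda\in[0,1]^m$. Hence $\eta_0(\lambda)\le1$ and $\lambda\in A$. Letting $t\to0$ gives $e_j\in A$.

Conversely, let all $e_j\in A$ and suppose that $y=\eta_0(\lambda)\lambda$ is not minimal. Then $y-\beta e_j\in A$ for some $j$ and $\beta>0$. A convex combination with $e_j$ gives $y/(1+\beta)\in A$, which contradicts the definition of $\eta_0(\lambda)$. □

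For an exhaustive balance set with $k+1$ criteria, Theorem 1 therefore states that $\eta_0\le h$. Two such sets show that little can be improved. In both examples $r=k+1$, and $R$ is a positive integer.

**Example 2 (the exponent).** Let $rR\varepsilon\le1/2$ and

$$A^0=\Big\{y\in\mathbb R^r_+:\ \sum_j y_j\ge rR\varepsilon\Big\}.$$

The vectors $\varepsilon v$, where $v\ge0$ is integral with $\sum v_j=rR$, form an $\varepsilon$-representation. To see this, round $y$ up to multiples of $\varepsilon$ and then decrease components as necessary. Their number is

$$\binom{rR+k}k\le\big(e(2R+1)\big)^k\le(9R)^k.$$

With $N=(9R)^k$ we have $N(\varepsilon)\le N$ and

$$\eta_0=R\varepsilon=\tfrac19\,\varepsilon N^{1/k}.\tag{10}$$

**Example 3 (the logarithm).** Let $L=\lceil2R\ln(1/\varepsilon)\rceil$ and assume

$$L\le2^k,\qquad rL\le\varepsilon^{-1/2}.\tag{11}$$

For every $R$ these conditions hold if $\varepsilon$ is small and $k=\lceil\log_2L\rceil$. Put $\sigma_t=\frac12\big(R/(R+1)\big)^t$, so that $\sigma_L\le\varepsilon/2$. Define the standard set

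$$A^0=\operatorname{conv}\{\ell\varepsilon/2+\sigma_\ell e_j:\ \ell=0,\dots,L,\ j=1,\dots,r\}+\mathbb R^r_+ .$$

Since $\sigma_t$ is convex in $t$, every $y\in A^0$ can be written as

$$y=t\varepsilon/2+u,\qquad 0\le t\le L,\quad u\ge0,\quad\sum_j u_j\ge\sigma_t.\tag{12}$$

Let $\ell=\lceil t\rceil$. If $\ell<L$, round the components of $u$ down to multiples of $\sigma_\ell/(r(R+1))$. At least $rR$ of these units remain. Thus $u\ge\sigma_{\ell+1}v/(rR)$ for some $v$ as in Example 2. The point

$$(\ell+1)\varepsilon/2+\sigma_{\ell+1}v/(rR)$$

lies in $A^0$ and is at most $y+\varepsilon$. If $\ell=L$, the point $L\varepsilon/2+\sigma_Le_1$, which has the same form, is at most $y+\varepsilon$. Hence $N(\varepsilon)\le L(9R)^k\le N$, where $N=(18R)^k$.

By (12), $\max_jy_j\ge t\varepsilon/2+\sigma_t/r$. If $t\ge\frac R2\ln(1/\varepsilon)$, the first term is at least $\frac14R\varepsilon\ln(1/\varepsilon)$. Otherwise $\sigma_t\ge\sqrt\varepsilon/2$, and by (11) the second term is at least $L\varepsilon/2$. Therefore

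$$\eta_0\ge\tfrac1{72}\,\varepsilon N^{1/k}\ln(1/\varepsilon).\tag{13}$$

In the range (11), Theorem 1 is thus sharp up to an absolute constant.

The same examples limit all methods which learn about the problem only through scalar subproblems. By a *convex scalarization* we mean the minimization of a convex nondecreasing function of $d(x)$, possibly subject to upper bounds on the deviations. The answer is the deviation vector of some optimal solution, or the statement that there is no feasible solution. This includes (2), (7), weighted sums and $\varepsilon$-constraint problems. The scalarizations may be chosen adaptively, and an algorithm must work for all valid answers.

**Theorem 5** *Let $k,\varepsilon,N$ be as in Example 2 or Example 3, and let $\delta$ be smaller than the right side of (10) or (13), respectively. Let $m=(k+1)q$ with a positive integer $q$. Consider an algorithm that solves the retrieval problem with data $(\varepsilon,N,\delta)$ for all linear problems with $m$ criteria, and has access to the problem only through convex scalarizations.*

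*If it is deterministic, it needs at least $q^{k+1}$ scalarizations on some problem with $N(\varepsilon)\le N$. If it is randomized and correct with probability at least $2/3$, it needs at least $q^{k+1}/3$ in expectation.*

**Proof:**
Divide the criteria into $r=k+1$ blocks of size $q$. Let $X_*\subset[0,1]^m$ be the polytope obtained from $A^0\cap[0,1]^r$ by repeating the $j$th coordinate throughout block $j$.

There are $q^r$ sets $T$ that contain exactly one criterion from each block. For each of them let $p^T$ be $0$ on $T$ and $1$ elsewhere, and put $X_T=\operatorname{conv}(X_*\cup\{p^T\})$. In all these problems take $f(x)=x$, so that $c^0=0$. Denote the attainable sets by $A_*$ and $A_T$. The set $A_*$ satisfies $N(\varepsilon)\le N$.

If $T$ and $T'$ differ in block $j$, then $(p^T+p^{T'})/2$ is at least $1/2$ throughout that block. Since $e_j/2\in A^0$ in both examples,

$$(p^T+p^{T'})/2\in A_*\qquad(T\ne T').\tag{14}$$

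Consider a scalarization and its answer for $X_*$. Let $H$ be the set of vectors that satisfy its bounds and have a strictly better objective value than the answer. If the answer is "infeasible", let $H$ contain all vectors that satisfy the bounds. Then $H$ is convex, closed under decreasing components, and disjoint from $A_*$. The same answer is valid for $X_T$ unless $H$ meets $A_T$. In the latter case we say that the scalarization *detects* $T$.

No scalarization detects two different sets $T$ and $T'$. Otherwise $H$ would contain points

$$y=(1-\alpha)x+\alpha p^T,\qquad y'=(1-\alpha')x'+\alpha'p^{T'},$$

with $x,x'\in X_*$ and $0<\alpha,\alpha'\le1$. The point $(\alpha'y+\alpha y')/(\alpha+\alpha')$ of $H$ is a convex combination of $x$, $x'$ and the midpoint in (14). It would belong to $A_*$, which is impossible.

A correct run on $X_*$ must return a representation $S\subset A_*$. No $s\in A_*$ satisfies $s\le p^T+\delta$, because the balance number of $A^0$ exceeds $\delta$. So this output is wrong for every $X_T$. But the run is also a valid run on $X_T$ if $T$ is not detected. A deterministic algorithm must therefore detect all $q^r$ sets.

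Suppose a randomized algorithm uses $Q$ scalarizations on $X_*$ in expectation. Then some $T$ is detected with probability at most $Q/q^r$. On $X_T$, with the answers for $X_*$ given whenever they are valid, it errs with probability at least $2/3-Q/q^r$. Hence $Q\ge q^r/3$. □

For fixed $k$, $\varepsilon$ and $N$ as in Example 2, Theorems 3 and 5 exhibit a threshold. An error of $60\,\varepsilon N^{1/k}\ln(1/\varepsilon)$ is reached with $O(m^k)$ scalarizations. Every error below $\varepsilon N^{1/k}/9$ requires $\Omega(m^{k+1})$ of them. In the range (11) the two error levels differ only by an absolute factor.

**Corollary 3** *Let $C$ be a positive integer and $\gamma<1/(3C)$. No algorithm as in Theorem 5 with at most $(mN/\varepsilon)^C$ scalarizations solves all retrieval problems with $\delta=C\varepsilon N^\gamma\ln^C(m/\varepsilon)$.*

**Proof:**
Use Example 2 with $k=3C$, $\varepsilon=1/(2rR)$ and $q=N$, and let $R\to\infty$. Eventually $\delta<\varepsilon N^{1/k}/9$, so at least $N^{k+1}/3$ scalarizations are needed. But $mN/\varepsilon=O(N^3)$, and only $O(N^k)$ are allowed. □

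In particular, the factor $N^\gamma$ in Theorem 4 cannot be replaced by $N^{o(1)}$.

## 5 An Interactive Procedure

A representation may still contain too many points to be shown to the decision maker. Theorem 1 allows us to show only a few. Suppose that the decision maker has attainable aspiration levels $a$, which are unknown to us. On seeing a solution $x$, she accepts it if $d(x)\le a+\delta+h$. Otherwise she names one criterion for which this inequality fails.

The procedure combines halving with a Helly bound. This idea is known from learning theory, see [14] and [16].

**Algorithm 5.1** *Interactive Choice of Proportions*

- **Input:** A problem (1) with $N(\varepsilon)\le N$, the numbers $k$ and $h$ of (3), and a $\delta$-representation $S$.
- **Output:** A solution that the decision maker accepts.
- **Step 1:** Put $V=S$.
- **Step 2:** For each $i$ let $b_i$ be the least number such that at most $|V|/(k+1)$ points $s\in V$ have $s_i>b_i$. Solve (2) for $\lambda=b+h$ and present an optimal solution $x$.
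- **Step 3:** If $x$ is accepted, output it and stop. If criterion $i$ is named, delete all points with $s_i\ge b_i$ from $V$ and go to Step 2.

**Proposition 2** *Under these assumptions Algorithm 5.1 presents at most $1+(k+1)\ln|S|$ solutions.*

**Proof:**
On any $k$ criteria, at most $k|V|/(k+1)$ points of $V$ exceed $b$ somewhere. So $b$ is $k$-attainable, and $d(x)\le b+h$ by Theorem 1.

If criterion $i$ is named, it follows that $b_i>a_i+\delta$. Some $s\in S$ satisfies $s\le a+\delta$, and this point is never deleted. By minimality of $b_i$, each rejection deletes more than $|V|/(k+1)$ points. Hence there are at most $(k+1)\ln|S|$ rejections. □

Without convexity no logarithmic bound holds. In Example 1, with tolerance below $1$, a rejection excludes only the solution that was presented.

## 6 Conclusions

For convex problems, the size of a representation of the balance set at one accuracy controls how well all apportioned balance numbers are determined by subproblems with few criteria. Exhaustive balance sets show that the resulting inequality is sharp in its exponent and, in the range (11), up to a constant factor. The inequality leads to retrieval in polynomial time for an unbounded number of criteria. The loss of accuracy is an arbitrarily small power of $N$ times logarithms, and methods based on convex scalarizations cannot avoid some power of $N$.

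Several questions remain open. The exponent in Theorem 4 is far too large for practical use, and we do not know whether the error of Theorem 3 can be reached in total time $(m/\varepsilon)^{O(k)}$. Example 3 needs $k$ to grow slowly with $1/\varepsilon$, so the logarithm in Theorem 1 might be reduced for fixed $k$. It would also be of interest to know whether a similar inequality holds for quasiconvex criteria.
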